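\documentclass[11pt]{article}

\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xv}{{\bm x}}
\newcommand{\xvt}{\tilde{\bm x}}
\newcommand{\xvh}{\hat{\bm x}}
\newcommand{\yv}{{\bm y}}
\newcommand{\zv}{{\bm z}}
\newcommand{\cv}{{\bm c}}
\newcommand{\sv}{{\bm s}}
\newcommand{\uv}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\wv}{{\bm w}}
\newcommand{\Poiss}{\mathrm{Poisson}}

\title{Compression-based Denoising via Half-spaces:\\ A short proof of the finite-sample error bound}
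\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compression-based denoiser returns the codeword of a lossy code that best explains a noisy observation. The main theorem of Zafari, Chen and Jalali (2025) bounds its error under Gaussian noise in terms of the rate and distortion of the code. We prove that theorem in a few lines, with a smaller error term and a smaller failure probability. By the triangle inequality, a codeword far from the signal can be selected only on a half-space far from the signal. The Gaussian tail bound and a sum over the codebook then finish the proof. No squared norm is expanded and no inequality has to be solved. The same method gives their two Poisson theorems with a faster rate, once an implicit hypothesis is stated and one constant is corrected.
\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
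Suppose that a signal $\xv\in\R^n$ is observed as $\yv=\xv+\zv$, where $\zv\sim\Nc(\bm0,\sigma_z^2I_n)$. Suppose also that an $R$-bit code represents $\xv$ by a codeword $\xvt$ with mean squared error at most $\delta$. A natural estimate of $\xv$ is the codeword $\xvh$ closest to $\yv$. As the theoretical basis of their zero-shot neural denoiser, Zafari, Chen and Jalali \cite[Theorem 1]{zcj} proved that
\begin{equation}\label{eq:original}
\frac1{\sqrt n}\|\xv-\xvh\|\le\sqrt\delta+2\sigma_z\sqrt{\frac{(2\ln2)R}{n}}\,(1+2\sqrt\eta)
\quad\text{with probability above }1-2^{-\eta R+2}.
\end{equation}
Here and below, $\|\cdot\|$ is the Euclidean norm. Their proof expands $\|\yv-\xvh\|^2\le\|\yv-\xvt\|^2$, controls two cross terms on two events with separate thresholds, and solves a quadratic inequality for the error.

\paragraph{From squared errors to half-spaces}
We fix one codeword $\cv$ and ask how much noise is needed for it to be selected. Moving $\xv$ a distance $t$ changes its distance to each codeword by at most $t$. So if $\cv$ starts $2t$ farther away than $\xvt$, no move shorter than $t$ lets it catch up. The points at which $\cv$ has caught up form a half-space, so only one scalar component of the noise matters, and that component must be at least $t$. This has probability at most $e^{-t^2/(2\sigma_z^2)}$, and there are at most $2^R$ codewords. That is the entire argument; Appendix~\ref{app:main} gives it in symbols.

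\paragraph{Paper contributions}
\begin{itemize}
\item \textbf{A short proof of the main theorem.} We prove \eqref{eq:original} for every code and every $\eta>0$. The proof replaces $1+2\sqrt\eta$ by the optimal factor $\sqrt{1+\eta}$, and it uses no result from \cite{zcj}.
\item \textbf{Further consequences of the method.} In expectation, the rate can be replaced by the entropy of the output. Under Poisson noise, the noise term in the mean squared error is of order $R/(n\alpha)$, where $\alpha$ is the intensity scale, compared with $\sqrt{R/(n\alpha)}$ in \cite{zcj}. The proof of the main theorem does not depend on these additions.
\end{itemize}

\section{Related work}

\paragraph{Compression-based denoising}
Information-theoretic analyses of denoising by lossy compression include \cite{donoho,wo,sow}. The bound \eqref{eq:original} concerns a fixed code and a fixed signal. Nguyen, Nguyen and Bose \cite{nnb} carry it over to a perception-constrained setting, using the proof of \cite{zcj}. They separately bound the probability of selecting a wrong codeword by a sum of pairwise error probabilities. Our proof shows that such a sum, taken over distant codewords only, already yields the reconstruction bound.

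\paragraph{Least squares over nonconvex sets}
Oracle inequalities for least squares over a finite set are classical; see \cite{massart}, and \cite[Lemma S.3.4]{wang} for a recent account. The shortest earlier route to \eqref{eq:original} that we know adapts an argument from Bellec's treatment of unimodal regression \cite{bellec}. Let $W$ be the maximum of $0$ and of $\langle\zv,\cv-\xvt\rangle/\|\cv-\xvt\|$ over codewords $\cv\ne\xvt$. Expanding squares gives the basic inequality, and hence
\[
\|\xvh-\xv\|^2-\|\xvt-\xv\|^2\le2\langle\zv,\xvh-\xvt\rangle\le2W\|\xvh-\xvt\|\le2W\big(\|\xvh-\xv\|+\|\xvt-\xv\|\big).
\]
One then factors the left side, cancels, and controls $W$ by a tail bound and a union bound. This tests the same directions as our proof and gives the same constants, so we claim no novelty for the constants. Our proof keeps only the triangle inequality, the tail bound and the union bound. The basic inequality, the passage to $W$, and the factoring and cancellation are all replaced by the fact that a perpendicular bisector is a hyperplane.

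\paragraph{Pairwise tests}
The ingredients that we keep are old. Summing pairwise error probabilities is standard in channel coding. Bounding a Gaussian testing error by the distance to a separating hyperplane is attributed to Chernoff in \cite{gjn}. Analyzing an estimator on a net through tests against distant points is the approach of Le Cam \cite{lecam} and Birg\'e \cite{birge}. Russo and Zou \cite{rz} measure the cost of a data-dependent selection by its entropy, and Corollary~\ref{cor:entropy} is a bound of that kind.

\section{Compression-based denoising: Error bounds}

\paragraph{Lossy compression}
We use the setting of \cite{zcj}. A code of rate $R>0$ for a class $\Qc\subset\R^n$ consists of maps $f:\Qc\to\{1,\dots,2^R\}$ and $g:\{1,\dots,2^R\}\to\R^n$, fixed independently of the noise. Its codebook $\Cc$ is the range of $g$, and its distortion is $\delta=\sup_{\xv\in\Qc}\frac1n\|\xv-g(f(\xv))\|^2$. Throughout, fix $\xv\in\Qc$ and $\eta>0$, and write
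\[
\xvt=g(f(\xv)),\qquad d=\|\xv-\xvt\|\le\sqrt{n\delta},\qquad L=(1+\eta)R\ln2 .
\]
With this notation, $|\Cc|\,e^{-L}\le2^{-\eta R}$.

\paragraph{Compression-based denoising}
Under additive white Gaussian noise (AWGN), maximum likelihood over the codebook selects
\begin{equation}\label{eq:awgn}
\xvh\in\argmin_{\cv\in\Cc}\|\yv-\cv\|.
\end{equation}
Under Poisson noise, the $y_i\sim\Poiss(\alpha x_i)$ are independent, with $\alpha>0$. Maximum likelihood and least squares then select, respectively,
\begin{align}
\xvh&\in\argmin_{\cv\in\Cc}\sum_{i=1}^n(\alpha c_i-y_i\ln c_i),\label{eq:ml}\\
\xvh&\in\argmin_{\cv\in\Cc}\|\yv/\alpha-\cv\|.\label{eq:ls}
\end{align}
Ties may be broken by any measurable rule.

\paragraph{Theoretical analysis}
The main theorem comes first. Proofs are collected in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $\yv=\xv+\zv$ with $\zv\sim\Nc(\bm0,\sigma_z^2I_n)$, and let $\xvh$ be given by \eqref{eq:awgn}. With probability at least $1-2^{-\eta R}$,
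\[
\frac1{\sqrt n}\|\xv-\xvh\|\le\sqrt\delta+2\sigma_z\sqrt{\frac{(2\ln2)R}{n}}\,\sqrt{1+\eta}.
\]
\end{theorem}

Since $\sqrt{1+\eta}<1+2\sqrt\eta$ and $2^{-\eta R}<2^{-\eta R+2}$, this contains \eqref{eq:original}. No smaller factor than $\sqrt{1+\eta}$ works for all codes (Appendix~\ref{app:sharp}).

The proof bounds the probability of each codeword separately. It therefore also gives a risk bound that charges only for the codewords in actual use.

\begin{corollary}[AWGN, entropy in place of rate]\label{cor:entropy}
In the setting of Theorem~\ref{thm:main}, let $H(\xvh)\le R$ be the Shannon entropy of $\xvh$ in bits. Then
\[
\Big(\frac1n\,\E\|\xv-\xvh\|^2\Big)^{1/2}\le\sqrt\delta+2\sigma_z\sqrt{\frac{(2\ln2)H(\xvh)}{n}}.
\]
\end{corollary}

For both Poisson denoisers, one codeword again beats another on a half-space. Here we assume
\begin{equation}\label{eq:box}
\{\xv\}\cup\Cc\subset[x_{\min},x_{\max}]^n,\qquad0<x_{\min}<x_{\max}<1,
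\end{equation}
and put $\kappa=x_{\max}/x_{\min}$ and $\beta=\ln(1/x_{\min})$. The constants $C_2$ and $C$ below are those of \cite[Theorems 2 and 3]{zcj}.

\begin{theorem}\label{thm:ml}
Assume Poisson noise and \eqref{eq:box}, and let $\xvh$ be given by \eqref{eq:ml}. With probability at least $1-2^{-\eta R}$,
\[
\frac1{\sqrt n}\|\xv-\xvh\|\le\sqrt{\kappa\delta}+\sqrt{\frac{8\kappa^3L}{n\alpha}}
\qquad\text{and}\qquad
\frac1n\|\xv-\xvh\|^2\le\kappa\delta+C_2\sqrt{\frac R{n\alpha}},
\]
where $C_2=(x_{\max}^2/x_{\min}^3)\,\beta\sqrt{4/\ln2}\,(\sqrt{1+\eta}+\sqrt\eta)$.
\end{theorem}

\begin{theorem}\label{thm:ls}
Assume Poisson noise and \eqref{eq:box}, and let $\xvh$ be given by \eqref{eq:ls}. With probability at least $1-2^{-\eta R}$,
\[
\frac1{\sqrt n}\|\xv-\xvh\|\le\sqrt\delta+4\sqrt{\frac L{n\alpha}}
\qquad\text{and}\qquad
\frac1n\|\xv-\xvh\|^2\le\delta+C\sqrt{\frac R{n\alpha}},
\]
where $C=4\sqrt{\ln2}\,(\sqrt{1+\eta}+\sqrt\eta+1)$.
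\end{theorem}

\begin{remark}
The second bounds in Theorems~\ref{thm:ml} and~\ref{thm:ls} are the Poisson results of \cite{zcj}, with two changes. First, \cite{zcj} states the range condition only for signals, although its proofs also use it for codewords. Both results fail without it (Appendix~\ref{app:range}). Second, \cite[Theorem 2]{zcj} has $C_1=x_{\max}^5/x_{\min}^2$ in place of $\kappa$. When $C_1\ge\kappa$, that bound follows from ours. When $C_1<\kappa$, it is false (Appendix~\ref{app:kappa}).
\end{remark}

\section{Conclusions}
The Gaussian error bound for compression-based denoising follows from one geometric fact: a distant codeword can win only on a distant half-space. The Poisson bounds follow the same pattern with a different tail estimate. As in \cite{zcj}, the code is fixed before the noise is drawn, so codes trained on the noisy observation itself are not covered.

\newpage
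\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary tail bounds}
For $Z\sim\Nc(0,\sigma^2)$ and $t>0$, Markov's inequality gives the usual bound
\[
\P(Z\ge t)\le e^{-t^2/\sigma^2}\,\E e^{tZ/\sigma^2}=e^{-t^2/(2\sigma^2)}.
\]
Its Poisson counterpart is needed only for Theorems~\ref{thm:ml} and~\ref{thm:ls}.

\begin{lemma}\label{lem:poisson}
Let $y_i\sim\Poiss(\alpha x_i)$ be independent, with $x_i\le1$. Let $t>0$, $K\ge1$ and $\|\uv\|\le1$, and suppose that $tu_i\le K\ln K$ for all $i$. Then
\[
\P\big(\langle\uv,\yv/\alpha-\xv\rangle\ge t\big)\le e^{-\alpha t^2/(2K)}.
\]
\end{lemma}

\begin{proof}
Put $\sv=t\uv/K$. Since $s_i\le\ln K$, Taylor's theorem gives $e^{s_i}-1-s_i\le Ks_i^2/2$. Hence
\[
\E e^{\langle\sv,\yv-\alpha\xv\rangle}=\exp\Big(\alpha\sum_ix_i(e^{s_i}-1-s_i)\Big)\le e^{\alpha t^2/(2K)}.
\]
The event in question is $\langle\sv,\yv-\alpha\xv\rangle\ge\alpha t^2/K$. Apply Markov's inequality.
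\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $t>0$ and a codeword $\cv$ with $\|\cv-\xv\|\ge d+2t$. The denoiser can return $\cv$ only if $\yv$ lies in the half-space
\[
\Hc_\cv=\{\vv:\|\vv-\cv\|\le\|\vv-\xvt\|\}.
\]
This half-space is at distance at least $t$ from $\xv$, because by the triangle inequality
\[
\|\vv-\xv\|<t\quad\Longrightarrow\quad\|\vv-\xvt\|<d+t<\|\vv-\cv\|.
\]
So $\yv\in\Hc_\cv$ requires the component of $\zv$ along the inward unit normal of $\Hc_\cv$ to be at least $t$. That component is $\Nc(0,\sigma_z^2)$, whence
\begin{equation}\label{eq:one}
\P(\xvh=\cv)\le e^{-t^2/(2\sigma_z^2)}.
\end{equation}
There are at most $2^R$ such codewords, so
\[
\P\big(\|\xvh-\xv\|\ge d+2t\big)\le2^Re^{-t^2/(2\sigma_z^2)}.
\]
For $t=\sigma_z\sqrt{(2\ln2)(1+\eta)R}$ the right side is $2^{-\eta R}$. Since $d\le\sqrt{n\delta}$, the theorem follows.
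\end{proof}

\subsection{Proof of Corollary \ref{cor:entropy}}
\begin{proof}
Let $p(\cv)=\P(\xvh=\cv)$. Every codeword with $p(\cv)>0$ satisfies
\[
\|\cv-\xv\|\le d+2\sigma_z\sqrt{2\ln(1/p(\cv))}.
\]
This is trivial if $\|\cv-\xv\|\le d$, and otherwise it is \eqref{eq:one} with $2t=\|\cv-\xv\|-d$. Substitute $\cv=\xvh$ and apply the triangle inequality in $L^2(\P)$, using $\E\ln(1/p(\xvh))=(\ln2)H(\xvh)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ml}}\label{app:ml}
\begin{proof}
For a codeword $\cv$, let
\[
D(\cv)=\sum_i\Big(c_i-x_i-x_i\ln\frac{c_i}{x_i}\Big)=\sum_i\int_{x_i}^{c_i}\frac{s-x_i}{s}\,\mathrm ds .
\]
By \eqref{eq:box}, $D(\cv)$ lies between $\|\cv-\xv\|^2/(2x_{\max})$ and $\|\cv-\xv\|^2/(2x_{\min})$. Put $w_i=\ln(c_i/\tilde x_i)$. The loss of $\cv$ in \eqref{eq:ml} is at most that of $\xvt$ exactly on the half-space
\begin{equation}\label{eq:mlhalf}
\langle\wv,\yv/\alpha-\xv\rangle\ge D(\cv)-D(\xvt).
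\end{equation}

Let $t=\sqrt{2\kappa L/\alpha}$ and $r=r(\cv)=\max\{\|\cv-\xv\|,\|\cv-\xvt\|\}$. Call $\cv$ \emph{distant} if
\[
\|\cv-\xv\|^2-\kappa d^2>2\kappa tr .
\]
For a distant $\cv$ we have $r^2>2\kappa tr$, so $r>t$. We also have
\[
D(\cv)-D(\xvt)\ge\frac{\|\cv-\xv\|^2-\kappa d^2}{2x_{\max}}>\frac{tr}{x_{\min}}.
\]
Thus \eqref{eq:mlhalf} implies $\langle\uv,\yv/\alpha-\xv\rangle\ge t$, where $\uv=x_{\min}\wv/r$. Here $\|\uv\|\le1$, because $|w_i|\le|c_i-\tilde x_i|/x_{\min}$. Moreover $tu_i\le|w_i|\le\ln\kappa$. Lemma~\ref{lem:poisson} with $K=\kappa$ gives $\P(\xvh=\cv)\le e^{-L}$. Summing over distant codewords shows that, with probability at least $1-2^{-\eta R}$,
\[
\|\xvh-\xv\|^2-\kappa d^2\le r(\xvh)\sqrt{8\kappa^3L/\alpha}.
\]

For the first bound, use $r(\xvh)\le\|\xvh-\xv\|+\sqrt\kappa\,d$ and cancel this factor; if it vanishes, there is nothing to prove. For the second, use $r(\xvh)\le\sqrt n\,(1-x_{\min})\le\sqrt n\,\beta$ and divide by $n$. The coefficient of $\sqrt{R/(n\alpha)}$ is then $\beta\kappa^{3/2}\sqrt{8(1+\eta)\ln2}$. It is at most $C_2$, since $\kappa^{3/2}\le\kappa^2/x_{\min}$ and $8\ln2<4/\ln2$.
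\end{proof}

\subsection{Proof of Theorem \ref{thm:ls}}
\begin{proof}
Let $t=2\sqrt{L/\alpha}$, and fix a codeword with $\|\cv-\xv\|\ge d+2t$. As in Appendix~\ref{app:main}, $\xvh=\cv$ requires $\langle\uv,\yv/\alpha-\xv\rangle\ge t$, where $\uv=(\cv-\xvt)/\|\cv-\xvt\|$ is the inward unit normal of $\Hc_\cv$. Since $\|\cv-\xvt\|\ge2t$ and $|c_i-\tilde x_i|\le1$, we have $tu_i\le1/2$. Lemma~\ref{lem:poisson} with $K=2$ gives $\P(\xvh=\cv)\le e^{-L}$, and summing over such codewords proves the first bound.

For the second, let $\rho=\|\xv-\xvh\|/\sqrt n\le1$. We may assume $\rho>\sqrt\delta$. The first bound then gives
\[
\rho^2-\delta\le2(\rho-\sqrt\delta)\le8\sqrt{L/(n\alpha)}\le C\sqrt{R/(n\alpha)},
\]
where the last step uses $\sqrt{1+\eta}\le1+\sqrt\eta$.
\end{proof}

\section{Additional examples}
In each example, $\eta>0$ is fixed and $\Qc=\{\xv\}$.

\subsection{The noise term in Theorem \ref{thm:main}}\label{app:sharp}
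Fix $\theta\in(0,1)$, and let $t=\theta\sigma_z\sqrt{2L}$, $n=2^R-1$ and $\xv=\bm0$. Take $\Cc=\{\bm0,2t\bm e_1,\dots,2t\bm e_n\}$, where the $\bm e_i$ are the coordinate vectors, and encode $\xv$ exactly, so that $\delta=0$. The error equals $2t$ whenever some $z_i$ exceeds $t$. This has probability $1-(1-q)^n\ge\frac12\min\{1,nq\}$, where
\[
q=\P(z_1>t)=2^{-\theta^2(1+\eta)R+o(R)}\qquad(R\to\infty).
\]
Since $1-\theta^2(1+\eta)>-\eta$, the probability exceeds $2^{-\eta R+2}$ for large $R$. As $\theta<1$ is arbitrary, the factor $\sqrt{1+\eta}$ cannot be lowered.

\subsection{The range condition on codewords}\label{app:range}
Let $n=1$, $x=1/2$ and $R=\lceil(2/\eta)\log_2(1/\alpha)\rceil$, and let $\alpha\to0$. Take any code with positive codewords that encodes $x$ exactly and has $1/\alpha$ as a codeword. With probability asymptotic to $\alpha/2$ we observe $y=1$, and then both \eqref{eq:ml} and \eqref{eq:ls} return $1/\alpha$. The squared error is of order $\alpha^{-2}$, far above $\sqrt{R/\alpha}$. Yet the permitted failure probability is only $2^{-\eta R+2}\le4\alpha^2$.

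\subsection{The distortion term in Theorem \ref{thm:ml}}\label{app:kappa}
Let $C_1<\kappa$. Choose $x_{\min}<a<b<x_{\max}$ and $\gamma>1$ with $C_1<\gamma^2<b/a$. In dimension $n=2$, put
\[
\xv=(a,b),\qquad\xvt=(a+\varepsilon,b),\qquad\cv=(a,b+\gamma\varepsilon),
\]
so that $\delta=\varepsilon^2/2$. As $\varepsilon\to0$, we have $D(\xvt)\sim\varepsilon^2/(2a)$ and $D(\cv)\sim\gamma^2\varepsilon^2/(2b)$. Fix $\varepsilon>0$ so small that both points lie in $(x_{\min},x_{\max})^2$ and $D(\cv)<D(\xvt)$. Fix an integer $R\ge3/\eta$, and complete the codebook with points of that square farther from $\xv$ than $\cv$ is.

As $\alpha\to\infty$, $\yv/\alpha\to\xv$ in probability. By \eqref{eq:mlhalf}, $\cv$ then strictly beats $\xvt$ with probability tending to one. On that event, for large $\alpha$,
\[
\tfrac12\|\xv-\xvh\|^2\ge\gamma^2\delta>C_1\delta+C_2\sqrt{R/(2\alpha)},
\]
although $2^{-\eta R+2}\le1/2$. Hence $\kappa$ is the smallest valid coefficient of $\delta$.

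\end{document}
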